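\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\tb}{\tilde\beta}
\title{\Large Conditional hardness of approximating median regression with private synthetic data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:}
For least squares, one can compute in polynomial time a differentially private synthetic table on which every regression gives a nearly optimal fit to the real data. We show that, in the worst case, median regression has no such table even if a large approximation factor is allowed. Let the data have $d$ bounded columns and polynomially many rows, and let the analyst regress any column on at most three others. If one-way functions exist, no polynomial-time private algorithm achieves any constant factor together with a small enough constant additive error. If they are subexponentially secure, the factor $d^{c/\log\log d}$ with additive error $d^{-o(1)}$ is also impossible. These statements are for $\delta\le 1/n$, where $n$ is the sample size. They allow arbitrary weighted real synthetic rows, and they hold for subspace embeddings and for every $l_p$ loss with $1\le p<\infty$, $p\ne2$. On the positive side, an iterative algorithm with pure privacy achieves the factor $O(\sqrt d)$ for median regression.

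\noindent\textbf{keywords}: median regression, differential privacy, synthetic data, subspace embedding, hardness of approximation

\section{Introduction}

An analyst seldom fits only one regression, and the holder of a confidential dataset seldom knows in advance which ones will be wanted. It is therefore attractive to publish one private synthetic table and let everybody run ordinary software on it. For least squares this works, because all fits depend on the matrix of second moments, and this matrix can be released with noise, see for example \cite{She}.

Chen, Miao and Tang \cite{CMT} advocate median regression for its robustness. Each of their three private algorithms returns a single fit, and the second one obtains it from weighted least squares. This suggests asking how much of the least squares situation carries over. Can one table serve all median regressions, at least up to a factor such as $10$ or $\log d$ in the loss?

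Denote the data by $Z\in[-1,1]^{n\times d}$, with columns $Z_1,\dots,Z_d$. For a response $j$ and a set $S$ of other columns, the $l_p$ regression problem is to minimize
\begin{equation}\label{loss}
F_Z(\mu,\beta)=\Big\|\mu\mathbf 1+\sum_{k\in S}\beta_kZ_k-Z_j\Big\|,
\qquad \|t\|=\Big(\frac1n\sum_{i=1}^n|t_i|^p\Big)^{1/p}.
\end{equation}
Median regression is the case $p=1$. We ask that a fit computed on the synthetic table have real loss at most $\kappa$ times the optimum, up to an additive term governed by a parameter $\alpha$.

Our main result, Theorem \ref{main}, gives a negative answer for polynomial-time algorithms with $d\le n\le d^{O(1)}$, even when $|S|\le3$. Let $p\neq 2$ and $\delta\le1/n$. If one-way functions exist, no constant $\kappa\ge 2$ can be achieved with $\alpha=\kappa^{-O(1)}$. If they are subexponentially secure, neither can $\kappa=d^{c/\log\log d}$. Thus least squares is the only $l_p$ regression that escapes. For $p=1$ we give three complements. The factor $O(\sqrt d)$ is achievable in polynomial time. The factor $1$ is achievable without a time limit. Finally, for constant $\kappa\ge 4$ and any $\delta\le1/d$, the additive error in the lower bound is matched, within $O(\log n)$, by publishing $\delta n$ raw records.

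The closest earlier work is by Ullman and Vadhan \cite{UV}, who build on \cite{DNRRV}. They use digital signatures and probabilistically checkable proofs to show that Boolean synthetic data cannot efficiently preserve two-way marginals within a small additive constant. We use the same two tools. Their theorem does not apply here, since second moments are easy to preserve when real rows are allowed. Ghazi et al.\ \cite{Gha} extend that approach to continuous domains, for clustering coresets with small relative error. I know of no earlier result that excludes all constant factors for real-valued synthetic regression data. In the positive direction, \cite{DD} constructs private sketches for $l_1$ regression, and \cite{DHZ} finds, up to logarithms, the minimax additive error for the closely related ReLU queries in fixed dimension.

The proof has three parts. The failure of the parallelogram law for $p\ne2$ forces a real vector to be nearly Boolean. Tensor powers then enlarge a small gap into a large factor. Both devices were used by Bhaskara and Vijayaraghavan \cite{BV} for matrix norms; here they are arranged so that a signature can be recovered. The third part shows that good \emph{coefficients} in small regressions force the synthetic table to have roughly the right \emph{norms}, although nothing is assumed about its loss values.

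\section{Backgrounds and definitions}

As in \cite{CMT}, two datasets are neighbouring if they have the same size and differ in one row.

\begin{definition}
An algorithm $\cM$ is $(\epsilon,\delta)$-differentially private if
$\Pr(\cM(Z)\in O)\le e^\epsilon\Pr(\cM(Z')\in O)+\delta$
for all neighbouring $Z,Z'$ and all events $O$.
\end{definition}

We use the Laplace mechanism, the exponential mechanism, composition and post-processing as in \cite{DR}.

A \emph{synthetic table} $\tZ$ is a finite list of rows in $\R^d$ with positive weights that sum to one. Its entries need not lie in $[-1,1]$. Its norms and losses are defined as in (\ref{loss}), with these weights in place of $1/n$. In the lower bound the table is written in bits, so its entries are rational. The upper bounds are stated in real arithmetic.

\begin{definition}\label{faith}
The table $\tZ$ is $(\kappa,\alpha)$-faithful to $Z$ if, for every response $j$ and every set $S$ of at most three other columns, there is a fit $(\tilde\mu,\tb)$ such that
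\begin{itemize}
\item[(a)] $F_{\tZ}(\tilde\mu,\tb)\le\kappa\min F_{\tZ}$, and $\tb=0$ if the column $\tZ_j$ is constant;
\item[(b)] $F_Z(\tilde\mu,\tb)\le\kappa F_Z(\mu,\beta)+\alpha(1+|\mu|+\|\beta\|_1)$ for all $(\mu,\beta)$.
\end{itemize}
\end{definition}

This is a weak requirement. It holds whenever the exact minimizers of $F_{\tZ}$ satisfy (b), and it also permits an approximate solver. The notion used in sketching is the following.

\begin{definition}
The table $\tZ$ is a $(\kappa,\alpha)$-embedding of $Z$ if for all $v\in\R^d$,
$$\|Zv\|-\alpha\|v\|_1\le\|\tZ v\|\le\kappa\|Zv\|+\alpha\|v\|_1 .$$
\end{definition}

Security always means security against circuits. A primitive is \emph{subexponentially secure} if, for some $\xi\in(0,1]$ and all large security parameters $\lambda$, circuits of size $2^{\lambda^\xi}$ break it with probability at most $2^{-\lambda^\xi}$. We need two known results.

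\begin{lemma}[\cite{Rom}]\label{sig}
If one-way functions exist, there is a polynomial-time signature scheme for $\lambda$-bit messages with the following property. A polynomial-size adversary, given the verification key and signatures of messages of its choice, signs a new message with negligible probability. The reduction has polynomial overhead, so it also preserves subexponential security.
\end{lemma}

The second is the PCP theorem \cite{ALMSS} in the witness-preserving form used in \cite{UV}. A \emph{solution} of a Boolean circuit is an input that it accepts.

\begin{lemma}\label{pcp}
There are a constant $\gamma\in(0,1)$ and a polynomial-time map from circuits $\Psi$ to 3-CNF formulas $\phi$ with two properties. A solution of $\Psi$ can be turned in polynomial time into an assignment that satisfies $\phi$. An assignment that violates less than a fraction $\gamma$ of the clauses can be turned in polynomial time into a solution of $\Psi$.
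\end{lemma}

\section{Algorithms}

Algorithm 1 is an attack. It recovers an individual's signature from an accurate synthetic table, and this proves the lower bound. Algorithms 2 and 3 produce private synthetic tables.

\subsection{Algorithm 1}

Fix $p\in[1,\infty)$ with $p\ne2$. We first express a circuit through two sums of $p$-th powers,
$$A(x)=\sum_{f\in\cF}a_f|f\cdot x|^p,\qquad B(x)=\sum_{f\in\cF}b_f|f\cdot x|^p .$$

\begin{lemma}\label{base}
There is $g\in(0,1]$, depending only on $p$, for which the following holds. From a circuit $\Psi$ one can compute in polynomial time an integer $N\ge2$ and a set $\cF$ of nonzero vectors in $\mathbb Z^N$. This set contains the standard basis, and its members have $l_1$ norm at most $6$. There are weights $a_f,b_f\ge0$ with $\sum a_f\le2$ and $\sum b_f\le1$ such that
\begin{itemize}
\item[(a)] every solution of $\Psi$ can be encoded in polynomial time as a vector $x\in\{\pm1\}^N$ with $A(x)=B(x)=1$;
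\item[(b)] a polynomial-time decoder turns every $x\in\R^N$ with $A(x)<(1+g)B(x)$ into a solution of $\Psi$.
\end{itemize}
\end{lemma}

\begin{proof}
For $p<2$ and real $u,t$,
\begin{equation}\label{clark}
\Big|\frac{u+t}2\Big|^p+\Big|\frac{u-t}2\Big|^p\ \ge\ \Big(\frac{u^2+t^2}2\Big)^{p/2}\ \ge\ \frac{|u|^p+|t|^p}2 .
\end{equation}
For $p>2$ both inequalities are reversed. In either case the two ends are equal exactly when $|u|=|t|$.

For $v=(v_0,\dots,v_5)$, average each end of (\ref{clark}) over the five pairs $(u,t)=(v_0,v_k)$. Let $b(v)$ be the smaller average. Let $a(v)$ be the larger average plus
$$|v_1+v_2+v_3-v_4-v_5-v_0|^p .$$
Which end is smaller depends only on $p$. Hence $a$ and $b$ are nonnegative combinations of $p$-th powers of absolute values of integer linear forms, with total weights at most $2$ and $1$. Moreover $b(v)\le a(v)$ and $b(v)\le\|v\|_\infty^p$.

Suppose that $v\ne0$ and $a(v)=b(v)$. Then all $|v_k|$ are equal, $b(v)=|v_0|^p$, and $v_1+v_2+v_3=v_0+v_4+v_5$. So one of $v_1,v_2,v_3$ equals $v_0$. Such a point lies outside the closed cone
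$$\mathcal K=\{v: v_0v_k\le0\text{ for }k=1,2,3\}\ \cup\ \{v:b(v)\ge2|v_0|^p\}.$$
By homogeneity and compactness, there is $\theta\in(0,1]$ such that $a(v)-b(v)\ge\theta\|v\|_\infty^p$ on $\mathcal K$.

Take $\phi$ from Lemma \ref{pcp}. The vector $x$ has a coordinate $x_0$, one coordinate for each variable of $\phi$, and two slack coordinates for each clause. To a clause attach the vector $v$ made of $x_0$, its three literals and its two slacks. Here a literal is $x_i$ or $-x_i$. Let $A(x)$ and $B(x)$ be the averages of $a(v)$ and $b(v)$ over the clauses. The set $\cF$ consists of the forms that occur, together with the standard basis.

For (a), put $x_0=1$ and write true and false as $1$ and $-1$. In a satisfied clause $v_1+v_2+v_3-1\in\{-2,0,2\}$, so slacks $\pm1$ can be chosen with this sum. Then $a(v)=b(v)=1$.

For (b), put $g=\theta\gamma/3$. Call a clause bad if its vector lies in $\mathcal K$. Let $J$ be the average over all clauses of $\mathbf 1_{\rm bad}\|v\|_\infty^p$. Then
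$$\theta J\le A(x)-B(x)<gB(x)\le g(2|x_0|^p+J).$$
This gives $J<\gamma|x_0|^p$. Since $\|v\|_\infty\ge|x_0|$, less than a fraction $\gamma$ of the clauses are bad. Declare variable $i$ true when $x_0x_i>0$. Every clause that is not bad is then satisfied, and Lemma \ref{pcp} gives a solution.
\end{proof}

Next we enlarge the gap. Let $D=N^r$ and identify $\R^D$ with $(\R^N)^{\otimes r}$. Let $\cF_r$ be the list of all products $f=f_1\otimes\dots\otimes f_r$ with $f_l\in\cF$. Give them the weights $a_f=\prod_l a_{f_l}$ and $b_f=\prod_l b_{f_l}$, and put
$$A_r(V)=\sum_{f\in\cF_r}a_f|f\cdot V|^p,\qquad B_r(V)=\sum_{f\in\cF_r}b_f|f\cdot V|^p .$$
A \emph{contraction} of $V\in\R^D$ is a vector in $\R^N$ obtained by applying members of $\cF$ to all but one of the $r$ tensor factors.

\begin{lemma}\label{tensor}
If $A_r(V)<(1+g)^rB_r(V)$, then some contraction $x$ of $V$ satisfies $A(x)<(1+g)B(x)$.
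\end{lemma}

\begin{proof}
Let $C_l$ be the sum that uses the weights $a$ in the first $l$ factors and the weights $b$ in the others. Then $C_0=B_r(V)$ and $C_r=A_r(V)$, so $C_l<(1+g)C_{l-1}$ for some $l$. The difference $C_l-(1+g)C_{l-1}$ is a nonnegative combination of the numbers $A(x)-(1+g)B(x)$, where $x$ runs over the contractions that leave factor $l$ free. One of these numbers is negative.
\end{proof}

The lemma applies to every tensor, so the synthetic rows need not resemble real records. The attack is as follows.

\medskip
\noindent\textbf{Algorithm 1:}\\
\textbf{Inputs:} a circuit $\Psi$, an integer $r$ and a synthetic table $\tZ$.\\
Restrict the rows of $\tZ$ to the first $D$ columns. Call these vectors and their pairwise differences the \emph{candidates}.\\
Run the decoder of Lemma \ref{base} on every contraction of every candidate.\\
\textbf{Output} the first result that $\Psi$ accepts, if there is one.
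\medskip

We now build the data on which it succeeds. Given $\kappa\ge2$, let $r$ be the least integer with $(1+g)^r>(2^{20}\kappa^4)^p$, and put
$$R=8^r,\qquad\eta=R^{-2},\qquad s=R^{-8}.$$
Then $r=O(\log\kappa)$ and $2^{60}\kappa^{12}\le R\le\kappa^{O(1)}$, with constants depending only on $p$. Each $f\in\cF_r$ has $\|f\|_1\le R$ and at most $R$ nonzero coordinates.

Let $e_0,\dots,e_D$ be the standard basis of $\R^{D+1}$, and regard $\R^D$ as the span of $e_1,\dots,e_D$. Let $m$ be a power of two with $D\le m\le n/8$. Take $m$ solutions of $\Psi$, and let $U_1,\dots,U_m\in\{\pm1\}^D$ be the $r$-th tensor powers of their encodings. The $n$ individuals receive the following latent vectors:
\begin{itemize}
\item the $m$ vectors $U_1,\dots,U_m$;
\item $m$ copies of $e_0$;
\item $\eta$ times each row of the $m\times m$ Sylvester--Hadamard matrix, restricted to its first $D$ columns;
\item $n-3m$ zero vectors.
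\end{itemize}

Let $\cW$ consist of the vectors $tf$, where $f\in\cF_r$ and $t$ is a power of two in $[R^{-2},R^2]$, and of all vectors obtained from these by setting a final segment of coordinates to zero. Thus $0\in\cW$, and $\|w\|_1\le R^3$ for $w\in\cW$. The columns of $Z$ are indexed by
$$\cV=\{e_1,\dots,e_D\}\cup\{se_1,se_2\}\cup\{e_0+w+u: w\in\cW,\ u\in\{0,se_1,se_2\}\},$$
with $e_1,\dots,e_D$ listed first. An individual with latent vector $\zeta$ has the entry $v\cdot\zeta/R^4\in[-1,1]$ in column $v$. Zero columns may be appended.

Define
$$H(w)=\Big(\frac1m\sum_{i=1}^m|w\cdot U_i|^p\Big)^{1/p}.$$
By Lemma \ref{base}(a), $A_r(U_i)=B_r(U_i)=1$. Therefore
\begin{equation}\label{one}
\sum_{f\in\cF_r}a_fH(f)^p=\sum_{f\in\cF_r}b_fH(f)^p=1 .
\end{equation}

\begin{lemma}\label{recover}
Let $K=2^9\kappa^2$. Suppose that there are $y>0$ and a random candidate $V$ such that, for all $f\in\cF_r$,
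\begin{equation}\label{sand}
\frac yK\Big(H(f)-\frac2R\Big)\le(\E|f\cdot V|^p)^{1/p}\le Ky\Big(H(f)+\frac2R\Big).
\end{equation}
Then Algorithm 1 outputs a solution of $\Psi$.
\end{lemma}

\begin{proof}
The weights $a_f$ sum to at most $2^r$, and the weights $b_f$ to at most $1$. Minkowski's inequality and (\ref{one}) give
$$(\E A_r(V))^{1/p}\le Ky(1+2^{r+1}/R)\le2Ky,$$
$$(\E B_r(V))^{1/p}\ge (y/K)(1-2/R)\ge y/(2K).$$
As $(4K^2)^p<(1+g)^r$, some candidate has $A_r(V)<(1+g)^rB_r(V)$. Apply Lemmas \ref{tensor} and \ref{base}(b).
\end{proof}

The next lemma is the main step. Its difficulty is that faithfulness does not state that the synthetic columns obey the linear relations of the real ones. The tiny responses $se_1$ and $se_2$ are there to enforce these relations.

\begin{lemma}\label{fits}
Let $\alpha\le R^{-35}(m/n)^{1/p}$. If $\tZ$ is a $(\kappa,\alpha)$-embedding of the table $Z$ above, or is $(\kappa,\alpha)$-faithful to it, then Algorithm 1 outputs a solution of $\Psi$.
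\end{lemma}

\begin{proof}
Put $c_0=R^{-4}(m/n)^{1/p}$, so that $\alpha/c_0\le R^{-31}$. For $v=ae_0+w$ with $w\in\R^D$, let $Z(v)$ be the vector with entries $v\cdot\zeta/R^4$, and let
$$\|v\|_-=\max\{|a|,H(w),\eta\|w\|_\infty\},\qquad \|v\|_+=|a|+H(w)+\eta\|w\|_1 .$$
The Hadamard columns are orthogonal, so the mean of $|w\cdot h|$ over the Hadamard rows $h$ is at least $\|w\|_\infty$. It follows that
\begin{equation}\label{real}
c_0\|v\|_-\le\|Z(v)\|\le c_0\|v\|_+ .
\end{equation}
If $\tZ$ is an embedding, apply its definition to $f\in\cF_r$, placed on the first $D$ columns. By (\ref{real}) we obtain (\ref{sand}), with $y=c_0$ and $V$ a restricted row drawn according to the weights. This settles the first case.

Now let $\tZ$ be faithful. Write $T(v)$ for its column with index $v\in\cV$. We use the seminorm $[T]=\min_\mu\|T-\mu\mathbf 1\|$, and put
$$y=[T(e_0)],\qquad\Gamma=\max_{v\in\cV}[T(v)],\qquad L(w)=\sum_{j=1}^Dw_jT(e_j).$$
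More than half of the real rows are zero. Hence $|\mu|\le2\|Z(v)-\mu\mathbf 1\|$, and so $\|Z(v)\|\le3\|Z(v)-\mu\mathbf 1\|$ for all $\mu$. Consider the regression of column $v_0$ on at most three other columns $v_l$. By Definition \ref{faith} and (\ref{real}), its fit $\tb$ satisfies, for every $\beta$,
\begin{align}
\Big[T(v_0)-\sum\tb_lT(v_l)\Big]&\le\kappa\Big[T(v_0)-\sum\beta_lT(v_l)\Big],\label{F1}\\
\Big\|v_0-\sum\tb_lv_l\Big\|_-&\le3\kappa\Big\|v_0-\sum\beta_lv_l\Big\|_++3R^{-31}(1+\|\beta\|_1).\label{F2}
\end{align}
Taking $\beta=0$ in (\ref{F1}) gives
\begin{equation}\label{F3}
\Big[\sum\tb_lT(v_l)\Big]\le2\kappa[T(v_0)].
\end{equation}

\emph{Step 1: tiny columns stay tiny.} For $k=1,2$, regress $e_k$ on $se_k$. By (\ref{F2}) with $\beta=1/s$, we have $|1-s\tb|\le6R^{-21}\le1/2$. Then (\ref{F3}) gives
\begin{equation}\label{tiny}
[T(se_k)]\le4\kappa s\Gamma .
\end{equation}

\emph{Step 2: linear relations are preserved.} Let $w$ and $w+he_j$ belong to $\cW$, with $|h|\le R^3$, and let $k\in\{1,2\}\setminus\{j\}$. Regress $se_k$ on the three columns
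$$v_1=e_0+w+he_j+se_k,\qquad v_2=e_0+w,\qquad v_3=e_j .$$
The coefficients $\beta=(1,-1,-h)$ fit exactly. Write $\tb=\beta+\Delta$. Since $\|v\|_-\ge\eta\|v\|_\infty$, inequality (\ref{F2}) shows that every coordinate of
$$\sum\Delta_lv_l=(\Delta_1+\Delta_2)(e_0+w)+(h\Delta_1+\Delta_3)e_j+s\Delta_1e_k$$
has absolute value at most $R^{-25}$. Coordinate $0$ gives $|\Delta_1+\Delta_2|\le R^{-25}$. Coordinates $j$ and $k$ then show that $|h\Delta_1+\Delta_3|$ and $s|\Delta_1|$ are at most $2R^{-22}$. Therefore $\|\Delta\|_1\le R^{-9}\le s$. Together with (\ref{F3}) and (\ref{tiny}), this gives
\begin{equation}\label{step}
[T(e_0+w+he_j+se_k)-T(e_0+w)-hT(e_j)]\le9\kappa^2s\Gamma .
\end{equation}
Use (\ref{step}) again, with $w+he_j$ in place of $w$ and $0$ in place of $h$. Subtracting, we get
$$[T(e_0+w+he_j)-T(e_0+w)-hT(e_j)]\le18\kappa^2s\Gamma .$$
Each $w\in\cW$ is reached from $0$ in at most $R$ such steps within $\cW$. Hence
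\begin{equation}\label{lin}
[T(e_0+w)-T(e_0)-L(w)]\le E\quad(w\in\cW),\qquad\text{where }E=R^{-6}\Gamma .
\end{equation}

\emph{Step 3: an upper bound.} Let $w\in\cW$ be nonzero with $\|w\|_+\le1/(12\kappa)$. Regress $e_0$ on $e_0+w$. By (\ref{F2}) with $\beta=1$, we have $|1-\tb|\le1/2$. So (\ref{F3}) gives $[T(e_0+w)]\le4\kappa y$, and
\begin{equation}\label{up}
[L(w)]\le5\kappa y+E .
\end{equation}
The vector $w=e_j/R$ qualifies. Its fit has $\tb\ne0$, so $y>0$ by Definition \ref{faith}(a). It also gives $[T(e_j)]\le R(5\kappa y+E)$. The remaining columns are bounded through (\ref{tiny}), (\ref{lin}) and (\ref{step}) with $h=0$. Altogether,
$$\Gamma\le y+2E+R^4(5\kappa y+E)\le R^5(y+E)/2 .$$
As $E=R^{-6}\Gamma$, we conclude that $\Gamma\le R^5y$ and $E\le y/R$.

\emph{Step 4: a lower bound.} Let $w\in\cW$ with $H(w)\ge12\kappa$, and again regress $e_0$ on $e_0+w$. By (\ref{F2}) with $\beta=0$, we have $|\tb|H(w)\le6\kappa$, so $|\tb|\le1/2$. Put $X=T(e_0+w)-T(e_0)$. By (\ref{F1}) with $\beta=1$,
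$$y/2-[X]/2\le[(1-\tb)T(e_0)-\tb X]\le\kappa[X].$$
Thus $[X]\ge y/(3\kappa)$, and (\ref{lin}) gives
\begin{equation}\label{low}
[L(w)]\ge y/(4\kappa).
\end{equation}

\emph{Step 5: rescaling.} Let $f\in\cF_r$ and $H'=H(f)+1/R$. Then $\|f\|_+\le H'$ and $1/R\le H'\le2R$. Apply (\ref{up}) to $tf$, where $t$ is the power of two with $1/(24\kappa H')<t\le1/(12\kappa H')$. If $H(f)\ge1/R$, also apply (\ref{low}) to $tf$, where now $12\kappa/H(f)\le t<24\kappa/H(f)$. Both values of $t$ lie in $[R^{-2},R^2]$. In all cases we obtain
$$\frac{y}{96\kappa^2}\Big(H(f)-\frac1R\Big)\le[L(f)]\le144\kappa^2y\Big(H(f)+\frac1R\Big).$$
Let $V$ be the difference of two independent restricted rows, drawn according to the weights. Then
$$[L(f)]\le(\E|f\cdot V|^p)^{1/p}\le2[L(f)].$$
The first inequality follows by conditioning on one row, and the second is the triangle inequality. So (\ref{sand}) holds, and Lemma \ref{recover} applies.
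\end{proof}

\begin{theorem}\label{main}
For each $p\in[1,\infty)$ with $p\ne2$, there is a constant $C$ for which the following holds. Let $\epsilon>0$ be constant, and let $n=n(d)$ and $\delta=\delta(d)$ satisfy $d\le n\le d^{O(1)}$ and $0\le\delta\le1/d$. Assume one of the following:
\begin{itemize}
\item[(i)] one-way functions exist, and $\kappa\ge2$ is any constant;
\item[(ii)] subexponentially secure one-way functions exist, and $\kappa=d^{c/\log\log d}$, where $c>0$ is small enough in terms of $p$ and the one-way function.
\end{itemize}
Put $\alpha=\kappa^{-C}(1+\delta n)^{-1/p}$. Let $\cM$ be a polynomial-time $(\epsilon,\delta)$-differentially private algorithm that outputs synthetic tables. Then for every large $d$ there is $Z\in[-1,1]^{n\times d}$ such that, with probability at least $1/2$, the table $\cM(Z)$ is neither $(\kappa,\alpha)$-faithful to $Z$ nor a $(\kappa,\alpha)$-embedding of $Z$.
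\end{theorem}

\begin{proof}
Take the scheme of Lemma \ref{sig} and draw a key pair. Let $\Psi$ accept the valid pairs of a message and a signature. Then $N$ and $|\cF|$ are polynomial in $\lambda$. Hence $|\cV|$, $|\cF|^r$ and $32D$ are at most $\lambda^{C_1r}$, where $C_1$ depends only on the scheme.

In case (i) put $\lambda=\lfloor d^{1/(C_1r)}\rfloor$. In case (ii) put $\lambda=\lceil(\log_2d)^{2/\xi}\rceil$, where $\xi$ is the security exponent of the scheme; here $r=O(c\log d/\log\log d)$. For small $c$ and large $d$, both choices give $\lambda^{C_1r}\le d$ and $n<2^\lambda$. In both cases, circuits of size $d^{O(1)}$ forge with probability $d^{-\omega(1)}$.

Let $m$ be the largest power of two not exceeding $n/(8(1+\delta n))$. Then
$$\delta\le\frac1{8m},\qquad\frac mn\ge\frac1{16(1+\delta n)},\qquad m\ge\frac d{32}\ge D .$$
Choose $C$ so that $\kappa^C\ge R^{36}$ for all $\kappa\ge2$. Then $\alpha$ meets the condition of Lemma \ref{fits}. Sign the messages $1,\dots,m$, build $Z$ from these solutions, and pad it to $d$ columns. Building $Z$, running $\cM$ and running Algorithm 1 take time $d^{O(1)}$.

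Suppose that the conclusion fails for infinitely many $d$. For these $d$, Lemma \ref{fits} shows that Algorithm 1 finds a valid signed message with probability above $1/2$. A message outside $\{1,\dots,m\}$ is a forgery, and this has probability below $1/4$ for large $d$. So some fixed $i\le m$ is the recovered message with probability at least $1/(4m)$.

Let $Z'$ be $Z$ with the row of $U_i$ replaced by zero. Apply differential privacy for fixed keys and signatures, and then average over them. On $\cM(Z')$, Algorithm 1 returns a signature of $i$ with probability at least
$$e^{-\epsilon}\Big(\frac1{4m}-\delta\Big)\ge\frac{e^{-\epsilon}}{8m}\ge d^{-O(1)} .$$
But $Z'$ can be built from the verification key and the signatures of the other messages. This contradicts the security of the scheme.
\end{proof}

The check loss at a fixed quantile level $\tau\in(0,1)$ lies between $\min(\tau,1-\tau)|t|$ and $\max(\tau,1-\tau)|t|$. Suppose that all synthetic $\tau$-quantile fits satisfy Definition \ref{faith}(b) for that loss. Then the table is $(O(\kappa),O(\alpha))$-faithful for $p=1$. So Theorem \ref{main} also covers quantile regression, with constants depending on $\tau$.

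\subsection{Algorithm 2}

The second algorithm finds one least squares problem that imitates the absolute loss. Its weights are the $l_1$ Lewis weights, and the contraction argument is due to Cohen and Peng \cite{CP}. A closely related normalization is computed privately in \cite{CLRS}. We adapt these ideas to produce a table.

Let $k=d+1$, and let $z_i\in[-1,1]^k$ be the $i$-th row of $Z$ preceded by $1$. Write $F(v)=\frac1n\sum_i|z_i\cdot v|$. Every loss (\ref{loss}) with $p=1$ has this form, with $\|v\|_1=1+|\mu|+\|\beta\|_1$. For positive definite $M$, put
$$\rho_i=(z_i^{\mathrm T}M^{-1}z_i)^{1/2},\qquad\Phi(M)=\frac1n\sum_{i=1}^n\frac{z_iz_i^{\mathrm T}}{\rho_i}+\nu I .$$
Let $\Xi$ be an explicit list of $O(d^2)$ vectors in $\{\pm1\}^d$ whose coordinates are unbiased and four-wise independent \cite{ABI}.

\medskip
\noindent\textbf{Algorithm 2:}\\
\textbf{Inputs:} the data $Z$, a privacy parameter $\epsilon$ and an accuracy $\alpha\in(0,1]$.\\
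Set $\nu=\alpha^2/(24k)$, $T=\lceil\log_2(3\ln(4k/\nu))\rceil$ and $M_0=I$.\\
\textbf{for} $t=0,\dots,T-1$ \textbf{do}\\
\hspace*{1cm}Add to $\Phi(M_t)$ a symmetric matrix whose entries on and above the\\
\hspace*{1cm}diagonal are independent ${\rm Lap}(4k^2T/(\epsilon n))$ variables.\\
\hspace*{1cm}Clip the eigenvalues to $[\nu/2,4k]$, and call the result $M_{t+1}$.\\
\textbf{end for}\\
Write $M_T=\sigma^2\begin{pmatrix}1&u^{\mathrm T}\\u&uu^{\mathrm T}+\Sigma\end{pmatrix}$ with $\sigma>0$.\\
\textbf{Output} the rows $u+\Sigma^{1/2}x$, $x\in\Xi$, with equal weights.

\begin{theorem}\label{alg2}
Algorithm 2 is $(\epsilon,0)$-differentially private and runs in polynomial time. Let $n\ge960k^4T\ln(10k^2T)/(\epsilon\alpha^2)$. Then, with probability at least $0.9$, all exact median regression fits on its output satisfy Definition \ref{faith}(b) with $\kappa=7\sqrt{d+1}$, for any number of covariates. If all $\rho_i$ are replaced by $1$, the same holds for least squares with $\kappa=1$.
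\end{theorem}

\begin{proof}
If $M\preceq4kI$, then $\rho_i\ge\|z_i\|_2/(2\sqrt k)$. So $z_iz_i^{\mathrm T}/\rho_i$ has entrywise $l_1$ norm at most $2k^2$ and operator norm at most $2k$. The $l_1$ sensitivity of $\Phi(M)$ is therefore at most $4k^2/n$, and privacy follows by composition.

By a union bound on the entries, with probability $0.9$ all noise matrices have operator norm at most $\nu/10$. In this event clipping changes nothing, and $0.9\Phi(M_t)\preceq M_{t+1}\preceq1.1\Phi(M_t)$.

Let ${\rm dist}(M,M')$ be the least $x\ge0$ with $e^{-x}M'\preceq M\preceq e^xM'$. If $M\preceq e^xM'$ with $x\ge0$, then $\Phi(M)\preceq e^{x/2}\Phi(M')$. So $\Phi$ contracts this metric by a factor $1/2$. The numbers $x_t={\rm dist}(M_t,\Phi(M_t))$ therefore satisfy
$$x_{t+1}\le x_t/2+\tfrac32\ln(10/9),\qquad x_0\le\ln(4k/\nu).$$
Hence $x_T\le1/3+3\ln(10/9)<\ln2$.

Put $M=M_T$ and $\|v\|_M^2=v^{\mathrm T}Mv$. We have $\frac1n\sum\rho_i\le{\rm tr}(M^{-1}\Phi(M))\le2k$. By the Cauchy--Schwarz inequality,
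$$F(v)^2\le2k\,v^{\mathrm T}\Phi(M)v\le4k\|v\|_M^2 .$$
Also $|z_i\cdot v|\le\rho_i\|v\|_M$. Thus $\|v\|_M^2\le2v^{\mathrm T}\Phi(M)v\le2F(v)\|v\|_M+2\nu\|v\|_2^2$, which gives
$$\|v\|_M\le2F(v)+\sqrt{2\nu}\,\|v\|_2 .$$

The residual $X$ of $v$ on a random synthetic row has $\E X^2=\|v\|_M^2/\sigma^2$ and $\E X^4\le3(\E X^2)^2$. By H\"older's inequality, $\E|X|$ lies between $(\E X^2/3)^{1/2}$ and $(\E X^2)^{1/2}$. So a synthetic minimizer $\tilde v$ satisfies $\|\tilde v\|_M\le\sqrt3\|v\|_M$ for each competitor $v$. Consequently
$$F(\tilde v)\le4\sqrt{3k}\,F(v)+\sqrt{24k\nu}\,\|v\|_2\le7\sqrt k\,F(v)+\alpha\|v\|_1 .$$

If all $\rho_i$ are $1$, the same sensitivity and norm bounds hold. With $G=\frac1n\sum z_iz_i^{\mathrm T}$, we then have $G\preceq M\preceq G+2\nu I$. A synthetic least squares fit minimizes $\|\cdot\|_M$, so $\|\tilde v\|_G\le\|v\|_M\le\|v\|_G+\alpha\|v\|_1$.
\end{proof}

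\subsection{Algorithm 3}

The last algorithm shows that the limits on time and on $\delta$ in Theorem \ref{main} are both needed. Its first version is the small database mechanism of Blum, Ligett and Roth \cite{BLR}. Its second version publishes raw records. Here $p=1$, and $C_0$ denotes a large absolute constant.

\medskip
\noindent\textbf{Algorithm 3:}\\
\textbf{Inputs:} the data $Z$, privacy parameters $\epsilon,\delta$ and a number $\omega\in(0,1]$.\\
\textbf{Version A.} Consider all tables with $\lceil C_0\omega^{-2}\log(2d)\rceil$ rows and entries in a grid of mesh $\omega/4$ in $[-1,1]$. Select one, with loss function $F'$, by the exponential mechanism with score $-\sup_{\|v\|_1\le1}|F'(v)-F(v)|$.\\
\textbf{Version B.} Draw $\lfloor\delta n\rfloor$ rows of $Z$ with replacement, and call their loss function $F'$.\\
\textbf{Output} the selected rows with total weight $1$ and the rows of $\Xi$ with total weight $5\omega$, after normalizing the weights.

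\begin{theorem}\label{alg3}
There is an absolute constant $C_2$ for which the following holds.
\begin{itemize}
\item[(A)] Version A is $(\epsilon,0)$-differentially private. Its output is $(1,6\omega)$-faithful with probability at least $0.9$ if $n\ge C_2d\log(2d)\log(2/\omega)/(\epsilon\omega^3)$.
\item[(B)] Version B is $(0,\delta)$-differentially private and runs in polynomial time. Its output is $(4,12\omega)$-faithful with probability at least $0.9$ if $\delta n\ge C_2\omega^{-1}\log(2d/\omega)$.
\end{itemize}
\end{theorem}

\begin{proof}
The score in Version A has sensitivity $1/n$. Version B reads a given row with probability at most $\delta$. This proves privacy. We next show that, with probability $0.9$, every $v$ with at most five nonzero coordinates satisfies
\begin{equation}\label{small}
F(v)/\kappa_0-\omega\|v\|_1\le F'(v)\le\kappa_0F(v)+\omega\|v\|_1 ,
\end{equation}
with $\kappa_0=1$ in Version A and $\kappa_0=2$ in Version B.

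By symmetrization and the contraction principle \cite{LT}, a sample of $q$ rows has expected uniform error $O(\sqrt{\log(2d)/q})$ on $\{\|v\|_1\le1\}$. After rounding, some table in Version A thus has score at least $-\omega/2$. The logarithm of the number of tables is $O(d\omega^{-2}\log(2d)\log(2/\omega))$. So the exponential mechanism loses at most $\omega/2$ more.

In Version B, take an $\omega/4$-net, in the $l_1$ norm, of the vectors with $\|v\|_1\le1$ and at most five nonzero coordinates. It has $O(d/\omega)^5$ points. At each point, the Chernoff bound gives $F/2-\omega/4\le F'\le2F+\omega/4$, except with probability $2e^{-\Omega(\delta n\omega)}$. A union bound applies, and (\ref{small}) follows because $F$ and $F'$ are $1$-Lipschitz.

On $\Xi$, the loss of such a vector $v$ lies between $\|v\|_\infty\ge\|v\|_1/5$ and $\|v\|_1$, by orthogonality. So the loss of the output before normalization lies between $F(v)/\kappa_0$ and $\kappa_0F(v)+6\omega\|v\|_1$. Each synthetic minimizer $\tilde v$ therefore satisfies $F(\tilde v)\le\kappa_0^2F(v)+6\kappa_0\omega\|v\|_1$ for every competitor $v$.
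\end{proof}

\section{Comparison of results}

Table \ref{tab} compares the factors under pure privacy. It refers to worst-case data, a sufficiently large polynomial sample size, and $\alpha=d^{-a}$ for any fixed $a>0$. Lower bounds assume subexponentially secure one-way functions.

\begin{table}[htbp]
\centering
\caption{Approximation factor of private synthetic data}\label{tab}
\begin{tabular}{llll}
\toprule
Regression & Time & Factor $\kappa$ & Theorem\\
\midrule
least squares & polynomial & $1$ & \ref{alg2}\\
median & unrestricted & $1$ & \ref{alg3}\\
median & polynomial & at most $7\sqrt{d+1}$ & \ref{alg2}\\
median, or $l_p$ with $p\ne2$ & polynomial & more than $d^{c/\log\log d}$ & \ref{main}\\
\bottomrule
\end{tabular}
\end{table}

For constant factors, the dependence on $\delta$ is determined up to a logarithm. Let $p=1$, fix $\kappa\ge4$ and $\epsilon$, and let $d\le n\le d^{O(1)}$ and $\delta\le1/d$. If one-way functions exist, every polynomial-time algorithm has additive error $\Omega(1/(1+\delta n))$. Version B, or the zero table when $\delta n$ is small, has additive error $O(\log n/(1+\delta n))$. In this range, no efficient method improves by more than $O(\log n)$ on publishing a sample of raw records.

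The gap between $d^{c/\log\log d}$ and $\sqrt d$ remains open. The lower bound concerns outputs that are tables, and it does not prevent answering the same regressions one at a time. Its proof also uses the analyst's freedom to choose the response, and the case of a single fixed response is not settled here.

\end{document}
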